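# When CFOF Is Concentration Free: Sharp Bounds for Dependent Data, Heavy Tails, and Minkowski Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli showed that the Concentration Free Outlier Factor (CFOF) does not concentrate as the dimensionality grows, for the Euclidean distance and i.i.d. coordinates with finite kurtosis greater than one. We strengthen this theorem in two directions. First, we determine the exact order of the spread of the scores for every log-concave distribution, with arbitrary dependence and covariance. The spread is of order $\sqrt{(\kappa^*-1)/(\kappa^*+3)}+n^{-1/2}$, where $n$ is the sample size and $\kappa^*$ is an effective kurtosis that equals the usual one for i.i.d. coordinates. The matching bounds hold in every dimensionality, and both their constants and the least admissible $n$ depend only on the parameter of the score. Second, for i.i.d. coordinates we remove all moment assumptions. For every Minkowski metric of order $1\le p<\infty$, CFOF concentrates if and only if the coordinates take two equally likely values. This equivalence fails for every $p<1$ and for $p=\infty$.

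**Keywords:** outlier detection, concentration of scores, hubness, kurtosis, log-concave distributions.

## 1 Introduction

An unsupervised outlier detector assigns a score to each observation and reports those with extreme scores. In high dimensions, pairwise distances tend to become nearly equal [3, 8], and scores computed from them may do the same [18]. Counting reverse nearest neighbors avoids the use of distance values, but it is exposed to hubness: a few points occupy a large share of the neighbor lists [13, 16]. Experiments have linked hubness to density gradients [11] and to the asymmetry of the neighbor relation [17].

The CFOF score of Angiulli [2] is the least fraction $k/n$ for which a point is among the $k$ nearest neighbors of a fraction $\varrho$ of the data. Building on [1], Angiulli obtained the high-dimensional approximation

$$
\mathrm{CFOF}(x)\approx\Phi\left(\frac{z_x\sqrt{\kappa-1}+2\Phi^{-1}(\varrho)}{\sqrt{\kappa+3}}\right) \tag{1}
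$$

for the Euclidean distance and i.i.d. coordinates of kurtosis $\kappa$. Here $z_x$ is the standardized squared distance of $x$ from the mean, and $\Phi$ is the standard normal cdf. The main theorem of [2] deduces that CFOF does not concentrate when $1<\kappa<\infty$.

That work also covers independent coordinates with comparable moments. It suggests, without proof, that the conclusions extend to dependent data with many degrees of freedom and to all Minkowski metrics. We know of no later theorem on either question.

Our main result, Theorem 3.7, answers the first question for log-concave data. This class includes all normal distributions and all uniform distributions on convex bodies. For a random vector $X$ with covariance matrix $\Sigma$, put

$$
\kappa^*=1+\frac{\operatorname{Var}\|X-\mathbf EX\|^2}{\operatorname{tr}\Sigma^2},
\qquad
w=\sqrt{\frac{\kappa^*-1}{\kappa^*+3}}+\frac1{\sqrt n}.
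$$

We prove that, for all $n\ge n_0$ and $\epsilon>0$,

$$
\Pr[\mathrm{CFOF}\ge\varrho+cw]\ge c,\qquad
\Pr[\mathrm{CFOF}\le\varrho-cw]\ge c,\qquad
\Pr[|\mathrm{CFOF}-\varrho|>\epsilon]\le \frac{Cw^2}{\epsilon^2},
$$

where $c,C,n_0$ depend only on $\varrho$. No limit in the dimensionality is taken, and no condition is placed on the spectrum of $\Sigma$.

It follows that CFOF is concentration free uniformly over all normal distributions. It also follows that CFOF concentrates on the uniform distribution in a ball, although the kurtosis of each coordinate tends to $3$. Under dependence, the relevant quantity is therefore $\kappa^*$ and not the kurtosis of the coordinates.

In this generality distances need not be approximately normal, so the method behind (1) is unavailable. We instead count pairs of non-mutual neighbors and prove a quantitative convexity property of the neighborhood radius. The convex-geometric tools we use are classical. In particular, the recent proofs of the thin-shell and Kannan–Lovász–Simonovits conjectures (see [4, 7]) are not needed.

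Our second result, Theorem 4.3, answers the question on Minkowski metrics and dispenses with moment assumptions. The non-concentration theorem of [2] for large samples is its case $p=2$, $1<\kappa<\infty$.

Section 2 recalls the score and proves a counting lemma. Section 3 treats log-concave data. Section 4 treats heavy tails and Minkowski distances, and Section 5 concludes.

## 2 The CFOF score

### 2.1 Definition

Let $X_1,\dots,X_n$ be independent points with common law $\mu$. Each point lists the whole dataset by increasing distance, with itself first and other ties broken uniformly at random. Let $\mathrm{rk}_i(j)$ be the position of $X_j$ in the list of $X_i$. The number of $k$-occurrences of $X_j$ is $N_k(X_j)=\#\{i:\mathrm{rk}_i(j)\le k\}$.

**Definition 2.1 (CFOF score [2]).** For $\varrho\in(0,1)$,

$$
\mathrm{CFOF}(X_j)=\min\{k/n: N_k(X_j)\ge\varrho n\}.
$$

We keep $\varrho$ fixed, and write $N_k$ and $\mathrm{CFOF}$ for the values at $X_1$. By exchangeability, $\mathbf EN_k=k$.

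**Definition 2.2 (Concentration, after [2]).** The score concentrates along a sequence of data models if there are numbers $t_m>0$ such that $\mathrm{CFOF}/t_m\to1$ in probability.

The event $\{\mathrm{CFOF}\le k/n\}$ equals $\{N_k\ge\varrho n\}$. Since $0\le N_k\le n$ and $\mathbf EN_k=k$, its probability lies between $k/n-\varrho$ and $k/(\varrho n)$. Thus, when $n\to\infty$, the only possible constant limit along a subsequence is $\varrho$. In that case concentration is equivalent to $\mathrm{CFOF}\to\varrho$ in probability.

### 2.2 Relationship with non-mutual neighbors

Let $D(x,y)$ be a positive power of the distance, and put $D_{ij}=D(X_i,X_j)$. For a given $k$, let $R_i$ be the value of $D$ between $X_i$ and its $k$th nearest neighbor. Let $M(t)=\#\{j:D_{1j}\le t\}$.

**Lemma 2.3.** *Suppose that ties have probability zero. For every real $t$,*

$$
\mathbf E(N_k-M(t))_+\le\mathbf E(k-M(t))_+,\qquad
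\mathbf E(M(t)-N_k)_+\le\mathbf E(M(t)-k)_+, \tag{2}
$$

$$
\mathbf E(N_k-k)_+=\mathbf E(k-N_k)_+\ge(n-1)\Pr[R_1\le t<D_{12}\le R_2]. \tag{3}
$$

*Proof.* We have $N_k=\#\{j:D_{1j}\le R_j\}$, so $(N_k-M(t))_+\le\#\{j:t<D_{1j}\le R_j\}$. Exchanging the indices $1$ and $j$ shows that this count has the same mean as $\#\{j:t<D_{1j}\le R_1\}=(k-M(t))_+$. The second inequality in (2) follows in the same way from $\#\{j:R_j<D_{1j}\le t\}$.

The equality in (3) holds because $\mathbf EN_k=k$. Draw an arc $i\to j$ when $D_{ij}\le R_i$, and let $K=\{i:R_i\le t\}$. Every arc $i\to j$ leaving $K$ is reciprocated, since $D_{ij}\le R_i\le t<R_j$. Hence $\sum_{i\in K}(N_k(X_i)-k)$, the number of arcs entering $K$ minus the number leaving it, counts the unreciprocated arcs entering $K$. Each pair with $R_i\le t<D_{ij}\le R_j$ gives such an arc. Bounding the sum by $\sum_{i=1}^n(N_k(X_i)-k)_+$ and taking expectations proves (3). ∎

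## 3 Concentration properties of CFOF on log-concave data

Sections 3.1 and 3.2 fix the tools and the notation. Section 3.3 measures how much the neighborhood radius varies between points. Sections 3.4 and 3.5 transfer this information to the $k$-occurrences and to the score, and Section 3.6 draws consequences.

### 3.1 Preliminaries

In this section $D(x,y)=\|x-y\|^2$ is the squared Euclidean distance, and $B(y,t)=\{x:D(x,y)\le t\}$. The law $\mu$ is log-concave and is not a point mass. Passing to its affine hull and translating, we assume that it has mean zero and a log-concave density on $\mathbb R^d$. The vectors $X,Y,Z,Z'$ are independent with law $\mu$.

Let $\Sigma$ be the covariance matrix, $\lambda$ its largest eigenvalue, and $V=(\operatorname{Var}\|X\|^2)^{1/2}$. We use four known facts, whose constants are absolute.

- **(P1)** (Prékopa [15].) Marginals of log-concave functions are log-concave. Linear images and convolutions of log-concave laws are log-concave. For convex sets $A,A'$ we have $\mu(\frac{A+A'}2)\ge\sqrt{\mu(A)\mu(A')}$.
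- **(P2)** ([10, Section 5].) A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr[\xi\ge0]\ge1/e$.
- **(P3)** (Carbery and Wright [6].) If $f$ is a non-constant polynomial of degree at most two and $I$ is an interval, then $\Pr[f(X)\in I]\le C\,(|I|/\operatorname{sd}f(X))^{1/2}$.
- **(P4)** (Bobkov [5], combined with Cheeger's inequality.) If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(X)\le CVL^2$. In particular, $\lambda\le CV$.

Put $\eta=\min(\varrho,1-\varrho)/3$. From now on, $c,C,n_0$ denote positive constants that depend only on $\eta$ and may change from line to line.

### 3.2 Effective kurtosis

**Definition 3.1.** The effective kurtosis of $\mu$ is $\kappa^*=1+V^2/\operatorname{tr}\Sigma^2$. We also put

$$
S^2=V^2+4\operatorname{tr}\Sigma^2,\qquad
\tau=\frac VS=\sqrt{\frac{\kappa^*-1}{\kappa^*+3}},\qquad
w=\tau+n^{-1/2}.
$$

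For i.i.d. coordinates $\kappa^*=\kappa$, and $\tau$ is the coefficient of $z_x$ in (1).

For $y\in\mathbb R^d$, let $S(y)$ be the standard deviation of $D(X,y)$, which is that of $\|X\|^2-2\langle X,y\rangle$. The function $S(\cdot)$ is convex and $2\sqrt\lambda$-Lipschitz, and $\mathbf ES(Y)^2=S^2$. By (P4),

$$
\mathbf E(S(Y)-S)^2=2S(S-\mathbf ES(Y))\le2\operatorname{Var}S(Y)\le C\lambda V\le CV^2.
$$

Consequently

$$
\Pr[S(Y)<S/2]\le C\tau^2. \tag{4}
$$

### 3.3 The neighborhood radius

Let $F_y(t)=\mu(B(y,t))$. This function is continuous, and by (P1) it is log-concave in $(y,t)$. It is therefore strictly increasing in $t$ wherever $0<F_y(t)<1$. For $s\in(0,1)$, define the squared neighborhood radius $Q_s(y)>0$ by $F_y(Q_s(y))=s$.

**Lemma 3.2.** *Each $Q_s$ is convex. For $\eta/2\le s<s'\le1-\eta/2$ and every $y$,*

$$
c(s'-s)S(y)\le Q_{s'}(y)-Q_s(y)\le C(s'-s)S(y). \tag{5}
$$

*Proof.* The map $(y,u)\mapsto Q_{e^u}(y)$, $u<0$, has epigraph $\{(y,u,t):\log F_y(t)\ge u\}$, so it is convex. Its slope in $u$ over $[\log s,\log s']$ therefore lies between its slopes over $[\log\frac\eta4,\log\frac\eta2]$ and $[\log(1-\frac\eta2),\log(1-\frac\eta4)]$. The first is at least $cS(y)$ by (P3). The second is at most $CS(y)$ by Chebyshev's inequality. ∎

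For a unit vector $\theta$, let $\sigma_\theta^2=\operatorname{Var}\langle X,\theta\rangle$, and define $b_\gamma(\theta)$ by $\Pr[\langle X,\theta\rangle>b_\gamma(\theta)]=\gamma$. The next lemma is the main geometric step. Its proof shows that the weighted barycenter of the boundary of a neighborhood always lies well inside the distribution.

**Lemma 3.3.** *There is $\delta\in(0,\eta/8]$, depending only on $\eta$, such that for $s\in[\eta,1-\eta]$ the function $q(y)=Q_s(y)-\|y\|^2$ satisfies*

$$
q(y+r\theta)-q(y)\ge-2r\,b_{2\delta}(\theta)\qquad(y\in\mathbb R^d,\ \|\theta\|=1,\ r\ge0). \tag{6}
$$

*Proof.* We may assume that the density $f$ is smooth and positive. Indeed, we can convolve with a normal law whose covariance tends to zero. All quantiles in (6) converge, because the limiting cdfs are continuous and strictly increasing at the levels involved.

Fix $y$ and put $t=Q_s(y)$ and $t_\pm=Q_{s\pm\eta/2}(y)$. Let $m(y)$ be the barycenter of surface measure on $\partial B(y,t)$ weighted by $f$. We have

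$$
\partial_tF_y(t)=\frac1{2\sqrt t}\int_{\partial B(y,t)}f>0,\qquad
\nabla_yF_y(t)=\frac1{\sqrt t}\int_{\partial B(y,t)}(x-y)f(x).
$$

Implicit differentiation gives $\nabla Q_s(y)=2(y-m(y))$, that is, $\nabla q=-2m$.

Fix $\theta$ and set

$$
\xi=\langle X,\theta\rangle/\sigma_\theta,\qquad u=\langle m(y),\theta\rangle/\sigma_\theta,\qquad \pi=\Pr[\xi>u].
$$

It suffices to prove $\pi\ge c$. For a small enough $\delta$ this gives $\langle m(y),\theta\rangle\le b_{2\delta}(\theta)$ at every $y$, and (6) follows by integration.

Assume $\pi\le\eta/4$, since otherwise we are done. Then $u>0$ by (P2), and $u\le\pi^{-1/2}$ by Chebyshev's inequality. Define

$$
H(r,v)=\mathbf E[(\xi-v)_+;\,D(X,y)\le r],\qquad
J(r)=\mathbf E[(u-\xi)_+;\,D(X,y)\le r].
$$

Both functions are log-concave by (P1), and continuously differentiable for $r>0$. Since $u$ is the mean of $\xi$ under the weighted surface measure,

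$$
\partial_rH(t,u)=J'(t). \tag{7}
$$

We first bound the right side of (7) from below. By (P2), $\Pr[\xi>u-\eta/8]\le3\eta/8$. The integral of $(u-\xi)_+$ over any event of probability at least $\eta/2$ is therefore at least $a_0=\eta^2/64$. Thus $J(t)\ge a_0$ and $J(t_+)-J(t)\ge a_0$. Since $\log J$ is concave and $z\mapsto z\log(1+a_0/z)$ is increasing,

$$
J'(t)\ge\frac{J(t)\log(1+a_0/J(t))}{t_+-t}\ge\frac{a_0\log2}{t_+-t}.
$$

We now bound the left side of (7) from above. Since $F_y(t_-)\ge\eta/2$ and $\mathbf E|\xi|\le1$,

$$
H(t_-,-4/\eta)\ge\frac4\eta\cdot\frac\eta2-1=1\ge H(t,u).
$$

By log-concavity, $H\ge H(t,u)$ on the segment from $(t,u)$ to $(t_-,-4/\eta)$. Its directional derivative along this segment at $(t,u)$ is thus nonnegative. As $-\partial_vH(t,u)\le\pi$, we obtain

$$
(t-t_-)\,\partial_rH(t,u)\le(u+4/\eta)\pi\le(1+4/\eta)\sqrt\pi .
$$

The two bounds give $\sqrt\pi\ge c(t-t_-)/(t_+-t)$, which is at least $c$ by (5). ∎

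We can now show that the squared radius varies exactly on the scale $V$. Put $t_s=\mathbf EQ_s(Y)$.

**Lemma 3.4.** *Let $s\in[\eta,1-\eta]$. Then $\operatorname{Var}Q_s(Y)\le CV^2$ and*

$$
\mathbf E(F_Y(t_s)-s)^2\le C\tau^2. \tag{8}
$$

*Moreover, there is a number $a>0$ such that*

$$
\Pr[Q_s(Y)\le a]\ge1-\delta/2,\qquad\Pr[Q_s(Y)\ge a+cV]\ge\delta/4. \tag{9}
$$

*Proof.* Chebyshev's inequality gives $b_{2\delta}(\theta)\le C\sigma_\theta$, so $q$ is $C\sqrt\lambda$-Lipschitz by (6). By (P4),

$$
\operatorname{Var}q(Y)\le C\lambda V\le CV^2. \tag{10}
$$

This proves the variance bound.

For every real $t$ we have $|F_y(t)-s|\le C|t-Q_s(y)|/S(y)$. This is (5) if $|F_y(t)-s|\le\eta/2$, and otherwise (5) gives $|t-Q_s(y)|\ge cS(y)$. Using this bound when $S(Y)\ge S/2$, and (4) on the complement, proves (8).

For (9), let $W_\gamma(\theta)=b_\gamma(\theta)+b_\gamma(-\theta)$ and $\Delta=\sup_\theta W_{2\delta}(\theta)$. By (P2) and Chebyshev's inequality,

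$$
\sigma_\theta/2\le W_{2\delta}(\theta)\le C\sigma_\theta,\qquad
W_\delta(\theta)\ge W_{2\delta}(\theta)+2\delta\sigma_\theta\ge(1+c)W_{2\delta}(\theta).
$$

Hence $\Delta\ge\sqrt\lambda/2$, and some unit vector $\theta_0$ satisfies $W_\delta(\theta_0)\ge\Delta+c\sqrt\lambda$.

Next take two points $y_\pm=z\pm\ell\theta/2$ with $\|\theta\|=1$ and $\ell\ge\Delta$. The function

$$
\varphi(r)=Q_s(z+r\theta)+Q_s(z-r\theta)=2\|z\|^2+2r^2+q(z+r\theta)+q(z-r\theta)
$$

is even and convex, so $\varphi(\Delta/2)\ge\varphi(0)$. Applying (6) in the directions $\pm\theta$ gives

$$
\varphi(\ell/2)-\varphi(\Delta/2)\ge\frac{\ell^2-\Delta^2}2-\Delta(\ell-\Delta)=\frac{(\ell-\Delta)^2}2 .
$$

Therefore

$$
Q_s\Big(\frac{y_++y_-}2\Big)\le\frac{Q_s(y_+)+Q_s(y_-)}2-\frac{(\ell-\Delta)^2}4. \tag{11}
$$

We now apply (P1) to a set of midpoints, as in the concentration argument of Arias-de-Reyna, Ball and Villa [19]. Let $T(\gamma)=\inf\{t:\Pr[Q_s(Y)\le t]\ge\gamma\}$, and put $a=T(1-\delta/2)$ and $\Lambda=a-T(\delta/2)$. The convex sets

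$$
A_\pm=\{y:\ \langle y,\pm\theta_0\rangle\ge b_\delta(\pm\theta_0),\ Q_s(y)\le a\}
$$

each have measure at least $\delta/2$, and their distance is at least $\Delta+c\sqrt\lambda$. By (P1), the set $(A_++A_-)/2$ has measure at least $\delta/2$. By (11), $Q_s\le a-c\lambda$ on this set. Hence $\Lambda\ge c\lambda$.

With probability at least $3/4$, $Q_s(Y)$ lies in $[a-\Lambda,a]$. By (10), with probability at least $3/4$, $q(Y)$ lies in a fixed interval of length $C\sqrt{\lambda V}$. So $\|Y\|^2$ lies in a fixed interval of length $\Lambda+C\sqrt{\lambda V}$ with probability at least $1/2$. By (P3),

$$
cV\le\Lambda+C\sqrt{\lambda V}\le\Lambda+C\sqrt{\Lambda V},
$$

and therefore $\Lambda\ge cV$.

Finally, $Q_s$ is convex, so the cdf of $Q_s(Y)$ is log-concave by (P1). As in Lemma 3.2, $u\mapsto T(e^u)$ is convex. Comparing slopes gives $T(1-\delta/4)-a\ge c\Lambda\ge cV$, which proves (9). ∎

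### 3.4 Fluctuations of the $k$-occurrences

In this subsection $s=k/n\in[2\eta,1-2\eta]$.

**Lemma 3.5.** *For every event $\mathcal E$,*

$$
\mathbf E\big[\,|N_k/n-s|;\,\mathcal E\,\big]\le Cw\sqrt{\Pr[\mathcal E]}.
$$

*In particular, $\Pr[|N_k/n-s|\ge\epsilon]\le Cw^2/\epsilon^2$ for every $\epsilon>0$.*

*Proof.* For $t>0$ and given $X_1$, the variable $M(t)-1$ is binomial with parameters $n-1$ and $F_{X_1}(t)$. By (8),

$$
\mathbf E\big(M(t_{s'})/n-s'\big)^2\le Cw^2\qquad(\eta\le s'\le1-\eta).
$$

Let $\pi=\Pr[\mathcal E]>0$ and $h=w/\sqrt\pi$. If $h>\eta$, the expectation in the statement is at most $\pi\le w\sqrt\pi/\eta$.

Otherwise put $s'=s+h$ and $\zeta=M(t_{s'})/n-s'$. Then

$$
(N_k/n-s)_+\le h+|\zeta|+(N_k-M(t_{s'}))_+/n .
$$

By (2), the last term has mean at most $\mathbf E(-\zeta-h)_+\le\mathbf E\zeta^2/h$. Hence

$$
\mathbf E[(N_k/n-s)_+;\mathcal E]\le h\pi+Cw\sqrt\pi+Cw^2/h\le Cw\sqrt\pi .
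$$

The negative part is bounded in the same way, with $s'=s-h$ and the second inequality in (2). For the tail bound, take $\mathcal E=\{|N_k/n-s|\ge\epsilon\}$. ∎

**Lemma 3.6.** *If $n\ge n_0$, then $\mathbf E(N_k/n-s)_+=\mathbf E(s-N_k/n)_+\ge cw$.*

*Proof.* By (3), it suffices to find $t>0$ with $\Pr[R_1\le t<D_{12}\le R_2]\ge cw$. Condition on $X_1=y$ and $X_2=x$, and suppose that $t<D(x,y)\le r$. Let $U$ and $U'$ be the numbers of the points $X_3,\dots,X_n$ in $B(y,t)$ and in $B(x,r)$. The desired event occurs whenever

$$
U\ge k-1\quad\text{and}\quad U'\le k-2. \tag{12}
$$

We distinguish two cases, using a constant $L\ge1$ that is fixed in the first.

*Case 1: $\tau\sqrt n\ge L$.* Write the gap $cV$ in (9) as $3h$. Choose $C_1$ with $\Pr[S(Y)>C_1S]\le\delta/8$, and let

$$
K=\{y:Q_s(y)\le a,\ S(y)\le C_1S\},\qquad
K'=\{x:Q_s(x)\ge a+3h,\ S(x)\le C_1S\}.
$$

The set $K$ is convex, $\mu(K)\ge1-\eta/4$, and $\mu(K')\ge\delta/8$.

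Put $\epsilon=3/\sqrt n$, which is at most $\eta$ for $n\ge n_0$. By (5), on $K\cup K'$ we have

$$
|Q_{s\pm\epsilon}-Q_s|\le CS/\sqrt n\le CV/L\le h,
$$

provided that $L$ is a large enough constant. Set $t=a+h$. Then $F_y(t)\ge s+\epsilon$ for all $y\in K$.

Fix $x\in K'$, and put $r=Q_{s-\epsilon}(x)\ge t+h$ and $r'=Q_{s+\eta/2}(x)$. The function $J(v)=\mu(K\cap B(x,v))$ is log-concave by (P1), and

$$
J(r)\ge\eta/2,\qquad J(r')-J(r)\ge\eta/4,\qquad r'-r\le CS.
$$

The slope of $\log J$ over $[r,r']$ is thus at least $c/S$. By concavity, $J(t)\le J(r-h)\le J(r)e^{-ch/S}$. Since $\tau\le1$, this gives $J(r)-J(t)\ge c\tau$.

Hence the pairs $(y,x)\in K\times K'$ with $t<D(x,y)\le Q_{s-\epsilon}(x)$ have probability at least $c\tau$. For each such pair, $\mathbf EU\ge k+3\sqrt n-2$ and $\mathbf EU'\le k-3\sqrt n$, and both variances are at most $n/4$. By Chebyshev's inequality, (12) has conditional probability at least $1/2$. As $\tau\ge w/2$, this settles Case 1.

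*Case 2: $\tau\sqrt n<L$.* Put $t=t_s$ and $r=t_{s+L_1/\sqrt n}$. For a large enough constant $L_1$ and $n\ge n_0$, (8) gives

$$
\Pr[t<D(X,Y)\le r]\ge\mathbf EF_Y(r)-\mathbf EF_Y(t)\ge L_1/\sqrt n-C\tau\ge1/\sqrt n .
$$

Let $\psi(y)=\sqrt n\,(|F_y(t)-s|+|F_y(r)-s|)$. By (8), $\mathbf E\psi(Y)^2\le C$. For a large enough constant $L_2$,

$$
\Pr[t<D(X,Y)\le r,\ \psi(Y)>L_2]\le\frac{\mathbf E[\psi(Y);\psi(Y)>L_2]}{\sqrt n}\le\frac1{4\sqrt n}.
$$

By symmetry, the pairs $(y,x)$ satisfying

$$
t<D(x,y)\le r,\qquad\psi(x)\le L_2,\qquad\psi(y)\le L_2 \tag{13}
$$

have probability at least $1/(2\sqrt n)$.

We claim that for many of these pairs the balls $B=B(y,t)$ and $B'=B(x,r)$ differ substantially. For a set $A$, let $\Gamma(y,A)=-\operatorname{Cov}(D(Z,y),\mathbf 1_A(Z))$. Under (13) and for $n\ge n_0$, we have $\mu(B)\in[\eta,1-\eta]$. By (5), there is a constant $c_0>0$ such that

$$
\Gamma(y,B)=\mathbf E[D(Z',y)-D(Z,y);\,Z\in B,\,Z'\notin B]
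\ge\frac{\eta^2}2\big(Q_\eta(y)-Q_{\eta/2}(y)\big)\ge c_0S(y).
$$

On the other hand, $|\Gamma(y,B')|\le V+2|\langle y,v(x)\rangle|$, where $v(x)=\mathbf E[Z;Z\in B(x,r)]$ has norm at most $\sqrt\lambda$. Therefore

$$
\mathbf E\,\Gamma(Y,B(X,r))^2\le2V^2+8\lambda^2\le CV^2 .
$$

Together with (4), this shows that $|\Gamma(y,B')|\le c_0S/4\le c_0S(y)/2$ outside a set of pairs of probability at most $C\tau^2\le C/n$. The Cauchy–Schwarz inequality gives

$$
|\Gamma(y,B)-\Gamma(y,B')|\le S(y)\,\mu(B\triangle B')^{1/2}.
$$

So, for $n\ge n_0$, the pairs satisfying both (13) and $\mu(B\triangle B')\ge c_0^2/4$ have probability at least $1/(4\sqrt n)$.

Fix such a pair. Since $|\mu(B)-\mu(B')|\le2L_2/\sqrt n$, the ratio $\mu(B\setminus B')/\mu(B\triangle B')$ lies in $[1/3,2/3]$ for $n\ge n_0$. With probability at least $1/2$, the numbers of the points $X_3,\dots,X_n$ in $B\cap B'$ and in $B\triangle B'$ are both within $\sqrt n$ of their means.

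Given two such numbers, the count in $B\setminus B'$ is binomial with variance at least $cn$. By the Berry–Esseen theorem, for $n\ge n_0$ it exceeds its conditional mean by $(L_2+4)\sqrt n$ with probability at least $c$. The count in $B'\setminus B$ then falls short of its conditional mean by the same amount. In that event,

$$
U\ge\mathbf EU+(L_2+2)\sqrt n\ge k-2+2\sqrt n,\qquad
U'\le\mathbf EU'-(L_2+2)\sqrt n\le k-2\sqrt n,
$$

so (12) holds. The total probability is at least $c/\sqrt n$, and $w\le(L+1)/\sqrt n$ in this case. ∎

### 3.5 The spread of the scores

**Theorem 3.7.** *For every $\varrho\in(0,1)$ there are $c,C,n_0>0$ with the following property. For every dimensionality $d$, every log-concave law on $\mathbb R^d$ other than a point mass, and every $n\ge n_0$, the quantity*

$$
w=\sqrt{\frac{\kappa^*-1}{\kappa^*+3}}+\frac1{\sqrt n}
$$

*satisfies:*

1. *$\Pr[\mathrm{CFOF}\ge\varrho+cw]\ge c$ and $\Pr[\mathrm{CFOF}\le\varrho-cw]\ge c$;*
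2. *$\Pr[|\mathrm{CFOF}-\varrho|>\epsilon]\le Cw^2/\epsilon^2$ for every $\epsilon>0$.*

*In particular, $\mathbf E|\mathrm{CFOF}-\varrho|$ is bounded above and below by constant multiples of $w$.*

*Proof.* Note that $[\varrho-\eta,\varrho+\eta]\subseteq[2\eta,1-2\eta]$ and $w\le2$.

(1) Choose $c_1\in(0,\eta/2]$ so that the expectations in Lemma 3.6 are at least $2c_1w$. For $\mathcal E=\{N_k/n\ge k/n+c_1w\}$, Lemma 3.5 gives

$$
c_1w\le\mathbf E[(N_k-k)/n;\mathcal E]\le Cw\sqrt{\Pr[\mathcal E]}.
$$

Thus $\Pr[\mathcal E]\ge c$. Likewise, $\mathcal E'=\{N_k/n\le k/n-c_1w\}$ has probability at least $c$. Both bounds are uniform over $k/n\in[2\eta,1-2\eta]$.

For $n\ge n_0$ we have $c_1w/2>1/n$. Choose $k$ with $k/n\in[\varrho+c_1w/2,\varrho+c_1w)$. On $\mathcal E'$ we have $N_k<\varrho n$, so $\mathrm{CFOF}>\varrho+c_1w/2$. Next choose $k$ with $k/n\in[\varrho-c_1w,\varrho-c_1w/2]$. On $\mathcal E$ we have $N_k\ge\varrho n$, so $\mathrm{CFOF}\le\varrho-c_1w/2$.

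(2) The bound is trivial for $\epsilon<w$. For $w\le\epsilon\le\eta$ and $n\ge4$, choose $k_\pm$ with

$$
k_+/n\in[\varrho+\epsilon/2,\varrho+\epsilon],\qquad k_-/n\in[\varrho-\epsilon,\varrho-\epsilon/2].
$$

If $|\mathrm{CFOF}-\varrho|>\epsilon$, then $N_{k_+}<\varrho n$ or $N_{k_-}\ge\varrho n$. Lemma 3.5 bounds both probabilities by $Cw^2/\epsilon^2$. The range $\eta<\epsilon\le1$ follows from the case $\epsilon=\eta$ by enlarging $C$, and for $\epsilon>1$ the event is empty.

The final assertion follows from (1) and by integrating (2). ∎

### 3.6 The role of the effective kurtosis

**Corollary 3.8.** *For log-concave data, the following hold.*

1. *Along any sequence of laws with $n\to\infty$, CFOF concentrates if and only if $\kappa^*\to1$.*
2. *Let $X=A\xi$, where $A$ is any nonzero matrix and $\xi$ has independent log-concave coordinates with mean $0$ and variance $1$. Then $w$ is bounded below by an absolute constant. This covers all normal distributions, up to translation.*
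3. *In dimensionality $d$ we always have $w\ge c(d^{-1/2}+n^{-1/2})$. The uniform distribution in a Euclidean ball attains this order, with $w=(d+5)^{-1/2}+n^{-1/2}$.*

*Proof.* Part (1) follows from Theorem 3.7 and Section 2.1.

For (2), let $G=A^\top A$ and let $\kappa_i$ be the kurtosis of $\xi_i$. Then

$$
\operatorname{tr}\Sigma^2=\sum_{i,j}G_{ij}^2,\qquad
V^2=\sum_i(\kappa_i-1)G_{ii}^2+2\sum_{i\ne j}G_{ij}^2 .
$$

By (P4) in dimension one, $\kappa_i-1$ is bounded below by an absolute constant. Hence so is $\kappa^*-1$.

For (3), (P4) gives $\operatorname{tr}\Sigma^2\le d\lambda^2\le CdV^2$, so $\tau\ge c/\sqrt d$. In the unit ball, $\Sigma=I/(d+2)$ and $\mathbf E\|X\|^4=d/(d+4)$. Hence $\kappa^*-1=4/(d+4)$ and $\tau^2=1/(d+5)$. ∎

The uniform distribution in a ball has $d$ degrees of freedom. Its coordinates are uncorrelated and identically distributed, with kurtosis $3(d+2)/(d+4)\to3$. Nevertheless, CFOF concentrates on it as $n,d\to\infty$. The informal extension to dependent coordinates in [2, Section 3.1] therefore fails as stated. Corollary 3.8(1) gives the correct criterion for log-concave data.

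## 4 Behavior under heavy tails and Minkowski distances

In this section the coordinates $X_{il}$ are i.i.d. copies of an arbitrary non-constant real variable $\xi$, and $\xi'$ is an independent copy. We take $D(x,y)=\sum_l|x_l-y_l|^p$ with $0<p<\infty$. In all limits, $n,d\to\infty$ at arbitrary relative rates.

### 4.1 The closed form of the score

Suppose first that $\mathbf E|\xi|^{2p}<\infty$. We use the Hoeffding decomposition [9]:

$$
m=\mathbf E|\xi-\xi'|^p,\qquad g(a)=\mathbf E|a-\xi|^p-m,\qquad e(a,b)=|a-b|^p-g(a)-g(b)-m .
$$

Put $\alpha^2=\mathbf Eg(\xi)^2$, $\beta^2=\mathbf Ee(\xi,\xi')^2$ and $A_i=d^{-1/2}\sum_lg(X_{il})$. The next proof uses the joint normal approximation of distances, which goes back to [12, 13] and also underlies [1, 2].

**Theorem 4.1.** *If $\mathbf E|\xi|^{2p}<\infty$, then $\beta>0$ and*

$$
\mathrm{CFOF}-\Phi\left(\frac{A_1+\beta\,\Phi^{-1}(\varrho)}{\sqrt{\alpha^2+\beta^2}}\right)\longrightarrow0\quad\text{in probability}. \tag{14}
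$$

*In particular, CFOF concentrates if and only if $\alpha=0$.*

*Proof.* The functions $g$ and $e$ are continuous. If $\beta=0$, then $e(a,a)=0$ on the support of $\xi$, so $g=-m/2<0$ there. This contradicts $\mathbf Eg(\xi)=0$.

Let $B_{ij}=d^{-1/2}\sum_le(X_{il},X_{jl})$ and $\gamma=\sqrt{\alpha^2+\beta^2}$. For $i\ne j$,

$$
D_{ij}=dm+\sqrt d\,(A_i+A_j+B_{ij}).
$$

Since $\mathbf Ee(a,\xi)=0$ for every $a$, the variables $A_i$ and $B_{ij}$ ($i<j$) are uncorrelated. By the multivariate central limit theorem, any fixed finite family of them converges to independent normal variables.

For fixed $v$, consider the fraction of indices $j\ge3$ with $A_j+B_{2j}\le v$. Its mean tends to $\Phi(v/\gamma)$, and its second moment tends to $\Phi(v/\gamma)^2$. It therefore converges in probability to $\Phi(v/\gamma)$. The convergence is uniform in $v$, by monotonicity and the continuity of the limit. Evaluating at $v=A_1+B_{12}$ gives, however ties are broken,

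$$
\mathrm{rk}_2(1)/n-\Phi((A_1+B_{12})/\gamma)\to0\quad\text{in probability}.
$$

Fix a small $\epsilon>0$. By exchangeability, the fraction of indices $i\ge2$ with $|\mathrm{rk}_i(1)/n-\Phi((A_1+B_{1i})/\gamma)|>\epsilon$ tends to zero in probability. The same second-moment argument shows that the empirical cdf of the $B_{1i}$ converges to $\Phi(\cdot/\beta)$.

The score is the $\lceil\varrho n\rceil$th smallest of the numbers $\mathrm{rk}_i(1)/n$. With probability tending to one, it thus lies between the two values

$$
\Phi\big((A_1+\beta\Phi^{-1}(\varrho\pm\epsilon))/\gamma\big)\pm\epsilon .
$$

Since $\Phi$ is Lipschitz, (14) follows. The limit law is non-degenerate exactly when $\alpha>0$. ∎

For $p=2$ and standardized $\xi$, we have $\alpha^2=\kappa-1$ and $\beta=2$, so (14) recovers (1).

### 4.2 Infinite moments

The next theorem needs no regularity of the tails. In particular, $\xi$ need not have any finite moment or belong to any domain of attraction.

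**Theorem 4.2.** *If $\mathbf E|\xi|^{2p}=\infty$, then $\liminf\Pr[\mathrm{CFOF}>s]>0$ for every $s\in(0,1)$. In particular, CFOF does not concentrate.*

*Proof.* Put $\theta=\varrho(1-s)/6$, and choose $b=b_d$ with

$$
\Pr[|\xi|>b]\le\theta/d\le\Pr[|\xi|\ge b].
$$

Then $b\to\infty$. Let a bar denote coordinatewise projection onto $[-b,b]$. Set $W=|\bar\xi|^p$ and $v=\mathbf EW^2$, so that $v\to\infty$ and $dv\ge\theta b^{2p}$. For every fixed $K$ we have $\mathbf EW\le K^p+(v\Pr[|\xi|>K])^{1/2}$. Hence $\mathbf EW=o(\sqrt v)$.

The function $e_0(a,a')=|a-a'|^p-|a|^p-|a'|^p$ is continuous, homogeneous of degree $p$, and zero on both axes. For every $\epsilon>0$ there is thus a constant $C_\epsilon$ with

$$
e_0(a,a')^2\le\epsilon(|a|^{2p}+|a'|^{2p})+C_\epsilon|a|^p|a'|^p .
$$

It follows that $\mathbf Ee_0(\bar\xi,\bar\xi')^2=o(v)$. Put $T_i=(dv)^{-1/2}\sum_l(|\bar X_{il}|^p-\mathbf EW)$. Then

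$$
D(\bar X_1,\bar X_2)-D(\bar X_3,\bar X_2)=\sqrt{dv}\,(T_1-T_3+\Xi), \tag{15}
$$

where $\Xi=(dv)^{-1/2}\sum_l\big(e_0(\bar X_{1l},\bar X_{2l})-e_0(\bar X_{3l},\bar X_{2l})\big)$ has mean zero and variance $o(1)$.

The variable $T_1$ is a sum of $d$ i.i.d. centered terms. Each has variance $(1-o(1))/d$ and lies between $-o(1)$ and $\theta^{-1/2}$. For fixed $u>0$, Taylor's formula gives

$$
\liminf\mathbf Ee^{uT_1}\ge e^{u^2/2},\qquad
\mathbf Ee^{2uT_1}\le\exp\big(2u^2e^{2u/\sqrt\theta}\big).
$$

By the Paley–Zygmund inequality [14], $\Pr[e^{uT_1}\ge\frac12\mathbf Ee^{uT_1}]$ stays bounded away from zero. Taking $u$ large, the same holds for the probability of $\mathcal A=\{T_1>\theta^{-1/2}+1\}$.

The event $\mathcal A$ depends only on $X_1$. Conditionally on it, with probability at least $1-3\theta-o(1)$,

$$
\bar X_2=X_2,\qquad\bar X_3=X_3,\qquad T_3\le\theta^{-1/2},\qquad|\Xi|\le1 .
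$$

In that case (15) gives $D_{12}\ge D(\bar X_1,X_2)>D_{23}$. Consequently $\mathbf E[n-\mathrm{rk}_i(1)\mid\mathcal A]\le(3\theta+o(1))n$ for each $i\ge2$.

If $\mathrm{CFOF}\le s$, then $\sum_{i\ge2}(n-\mathrm{rk}_i(1))\ge(\varrho n-1)(1-s)n$. By Markov's inequality,

$$
\Pr[\mathrm{CFOF}\le s\mid\mathcal A]\le\frac{3\theta}{\varrho(1-s)}+o(1)=\frac12+o(1).
$$

This proves the first assertion. Taking $s>\varrho$ proves the second. ∎

### 4.3 Classification of the concentrating distributions

**Theorem 4.3.** *Let $1\le p<\infty$, and let the coordinates be i.i.d. with any non-degenerate law. Under the Minkowski metric of order $p$, CFOF concentrates if and only if that law is uniform on two points. For each $p\in(0,1)$ and for $p=\infty$, there is a bounded law with kurtosis greater than one on which CFOF concentrates.*

*Proof.* Let $1\le p<\infty$. By Theorems 4.1 and 4.2, concentration occurs exactly when $\mathbf E|\xi|^{2p}<\infty$ and $g$ is constant on the support of $\xi$.

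If $p>1$, then $g$ is strictly convex, so it cannot be constant on three points. If $p=1$, then $g$ is convex with right derivative $2\Pr[\xi\le a]-1$. Equal values at three support points $a_1<a_2<a_3$ would make $g$ constant on $[a_1,a_3]$. This would force $\Pr[a_1<\xi<a_3]=0$, a contradiction. Finally, on a two-point support the two values of $g$ agree exactly when the two masses agree.

For $p<1$, let $\xi$ take each of the values $\pm1$ with probability $\pi=1/(4-2^p)<1/2$, and the value $0$ otherwise. Then

$$
\mathbf E|\xi|^p=2\pi=1-2\pi+2^p\pi=\mathbf E|\xi\pm1|^p .
$$

So $\alpha=0$, while the kurtosis is $1/(2\pi)>1$.

For $p=\infty$, let $\xi$ be uniform on $[0,1]$, and put $B_{ij}=\sqrt d\,(\|X_i-X_j\|_\infty-1)$. The event $|X_{11}-X_{21}|>1-u$ has probability $u^2$. Its intersection with the event $|X_{11}-X_{31}|>1-u$ has probability $O(u^3)$. Hence

$$
\Pr[B_{12}\le-a,\ B_{13}\le-b]\to e^{-a^2-b^2}\qquad(a,b\ge0).
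$$

Two of these variables that share an index are thus asymptotically independent, with limiting cdf $G(v)=e^{-v^2}$ for $v\le0$. The second-moment argument in the proof of Theorem 4.1 applies with $A_i=0$ and with $G$ in place of the normal cdfs. It gives $\mathrm{CFOF}\to G(G^{-1}(\varrho))=\varrho$ in probability. ∎

## 5 Conclusions

For log-concave data, the spread of the CFOF scores is determined up to constants by the effective kurtosis and the sample size, in every dimensionality and under any dependence. For i.i.d. coordinates and $1\le p<\infty$, the score is concentration free without moment assumptions, the fair two-point laws being the only exception.

We have kept $\varrho$ fixed and have not optimized how the constants depend on it. The regime $\varrho\to0$, and an analogue of Theorem 3.7 for non-Euclidean norms, are not covered here.
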